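\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill$\blacksquare$\par\medskip}
\newcommand{\ds}{\mathrel{\triangleright}}
\newcommand{\up}{{\uparrow}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cd}[1]{\mathsf{#1}}

\title{A Stable Agreement or an Odd Ring:\\
Multilateral Contracts with Coherent Choice Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two parties with coherent, i.e., path independent, choice functions on a finite set
of contracts always have a stable agreement, and one can be found efficiently.
We extend this theorem to any number of parties with coherent choice functions
and to contracts with any number of signatories.
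A {\em ring} is a cyclic sequence of distinct contracts in which each contract
displaces the next one, directly or through intermediate contracts, in the choices
of some party, the party changing at every step.
We give a polynomial-time algorithm that sees the preferences only through the
choice functions and returns either a stable agreement or a ring of odd length.
With two parties all rings are even.
As a condition on the pattern of displacements, the absence of odd rings is the
weakest one that guarantees a stable agreement.
It follows that a market has a stable agreement for all coherent choice functions
iff its graph of signatures has no cycle through an odd number of contracts.
We also characterize the smaller class of markets in which, for all coherent choice
functions, every party has a most preferred stable agreement.
The existence result contains Richardson's theorem and the finite case of the
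Sands-Sauer-Woodrow theorem on kernels.
\end{abstract}

\section{Introduction} \label{sec:intro}
The theorem of Gale and Shapley~\cite{GS} rests on two assumptions: the agents have
simple preferences and they fall into two sides.
The first assumption has been relaxed in stages, notably by Roth~\cite{Roth},
Blair~\cite{Blair}, Fleiner~\cite{Fleiner03} and Hatfield and Milgrom~\cite{HM}.
Lehmann~\cite{Lehmann} states the outcome in terms of choice functions alone.
Two parties with coherent choice functions have a stable agreement, a linear number
of steps finds the one that is best for a given party, and the stable agreements
form a lattice. See also~\cite{DKosh}.

The second assumption is the subject of this paper.
Danilov and Karzanov~\cite{DKarz} studied path independent choice functions on
contracts with any number of signatories, which is the model used below.
They reduced it to the case of weak orders and, since stable agreements may fail to
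exist, proved existence for a weaker solution concept.
For stability itself, the closest results we know are of three kinds.

Some results restrict who may contract with whom.
Bando and Hirai~\cite{BH} showed that, for general preferences, existence is
guaranteed exactly by an acyclicity condition.
If each agent ranks its contracts linearly, Scarf's lemma gives existence in normal
hypergraphs, and in unimodular ones when the agents have quotas: see~\cite{AF,BCS}.
Efficient algorithms are known for some subclasses~\cite{BCS,CK}.
Huang~\cite{Huang} excludes certain odd cycles in order to accommodate
complementarities between workers.

Other results keep the contracts bilateral.
Tan~\cite{Tan} and Chung~\cite{Chung}, from whom we take the term {\em odd ring},
showed that a roommates problem without a solution contains an odd cycle of preferences.
Fleiner~\cite{Fleiner10} treats roommates whose choice functions are also size monotone.

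Results of the third kind concern kernels of directed graphs.
A finite digraph has a kernel if it has no odd directed cycle
(Richardson~\cite{Richardson}), and also if it is the union of two partial orders
(Sands, Sauer and Woodrow~\cite{SSW}).
Galeana-S\'anchez and S\'anchez-L\'opez~\cite{GSSL} extend Richardson's theorem to
arc-coloured digraphs by conditions on an auxiliary digraph of colours.
Langlois and Meunier~\cite{LM} give recent generalizations of each of the two theorems.

\section{About this paper} \label{sec:this}
\subsection{Goals and summary} \label{sec:goals}
Our goal is to determine how far the main theorem of~\cite{Lehmann} extends when the
number of parties, and of signatories of a contract, is arbitrary.
Throughout, the set of contracts is finite and the choice functions are coherent.
Size monotonicity is never assumed. We prove the following.
\begin{enumerate}
\item A polynomial-time algorithm finds a stable agreement or an odd ring
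(Theorem~\ref{the:main}). Only displacements that occur inside a minimal
unacceptable set of contracts are counted in forming rings.
\item A pattern of displacements guarantees a stable agreement iff it has no odd ring.
A graph of signatures guarantees one iff none of its cycles has an odd number of
contracts. Both conditions can be tested in polynomial time (Theorem~\ref{the:sharp}).
\item A graph of signatures guarantees a most preferred stable agreement to every
party iff, in addition, each contract on a cycle has only two signatories once the
pendant trees are removed (Theorem~\ref{the:extremal}).
\end{enumerate}
The first result is the main one, and its proof is self-contained.
For two parties it gives back existence and efficient computation, with a polynomial
bound in place of a linear one.
The third result, whose proof uses~\cite{Lehmann}, shows that the extremal property
does not extend as far as existence does.
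We claim no lattice structure beyond two parties.

A ring never visits a contract twice, and this is the source of the difficulty.
If odd closed walks with repeated contracts were excluded as well, a standard
monotone iteration would be enough.
When a contract has three signatories such walks can occur although all rings are even.
A parity argument, Lemma~\ref{le:even}, shows that they arise in only two ways,
and the algorithm has a step for each.

\subsection{Plan of this paper} \label{sec:plan}
Section~\ref{sec:choice} recalls coherent choice functions.
Section~\ref{sec:agreement} defines stable agreements among many parties, and rings.
Section~\ref{sec:algorithm} describes the algorithm, and
Section~\ref{sec:properties} holds the technical work leading to the main theorem.
Sections~\ref{sec:sharp} and~\ref{sec:extremal} prove the two characterizations.
Sections~\ref{sec:open} and~\ref{sec:conclusion} list open questions and conclude.

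\section{Coherent choice functions} \label{sec:choice}
\subsection{Definition}
Let $E$ be a finite set. We write $A+e$ for $A\cup\{e\}$ and $A-e$ for $A-\{e\}$.
\begin{definition}[\cite{Lehmann}]
A function $f:2^E\rightarrow 2^E$ is {\em coherent} iff it satisfies
\begin{itemize}
\item {\bf (Contraction)} $f(A)\subseteq A$,
\item {\bf (IRC)} if $e\in A-f(A)$ then $f(A-e)\subseteq f(A)$, and
\item {\bf (Substitutes)} if $e\in B\subseteq A$ and $e\in f(A)$ then $e\in f(B)$.
\end{itemize}
\end{definition}
These are the path independent functions of Plott~\cite{Plott}.
Blair's preference relation is defined by: $B\leq_f A$ iff $f(A\cup B)=f(A)$.
We shall mostly work with the set of elements {\em wanted} in the presence of $A$:
\[
w(A)=\{e\in E\mid e\in f(A+e)\}.
\]
Outside $A$ it is the complement of the set $I_f(A)$ of~\cite{Lehmann}.
Whether $e\in w(A)$ does not depend on whether $e\in A$.

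\subsection{Examples}
The identity is coherent, and so is the function that rejects everything.
The function that picks the maximal elements of $A$ in a partial order is coherent.
A special case, used often below, rejects the members of a fixed set exactly when one
fixed further element is present.
The restriction of a coherent function to a subset is coherent.
So is the direct sum $A\mapsto\bigcup_j f_j(A\cap E_j)$ of coherent functions on
disjoint sets $E_j$.

\section{The agreement problem with many parties} \label{sec:agreement}
\subsection{Stable agreements}
A {\em market} consists of a finite set $X$ of contracts, a finite set of parties and,
for each party $i$, the non-empty set $X_i\subseteq X$ of contracts of which $i$ is a
{\em signatory}. Every contract has a signatory.
We put $n=\sum_i|X_i|$ and, for $A\subseteq X$, $A_i=A\cap X_i$.
A {\em profile} gives each party a coherent function $f_i$ on $X_i$.
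The associated notions are written $w_i$ and $\leq_i$.

\begin{definition}
A set $A\subseteq X$ is an {\em agreement} iff $f_i(A_i)=A_i$ for every $i$.
It is a {\em stable set} iff every $x\in X-A$ has a signatory $i$ with
$x\notin w_i(A_i)$. It is a {\em stable agreement} iff it is both.
\end{definition}
By Substitutes, a subset of an agreement is an agreement, and no non-empty set of
contracts can be added to a stable set with the consent of all their signatories.
With two parties and $X_1=X_2=X$ this is the notion of~\cite{Lehmann}.
In general it is that of~\cite{DKarz}.

Multilateral contracts can express some complementarities.
The placement of a couple in two different hospitals is a contract with three
signatories, and a couple that picks its favourite placement has a coherent
choice function.

\subsection{Conflicts and rings}
A {\em conflict} is a minimal set that is not an agreement.
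If $C$ is a conflict and $f_i(C_i)\neq C_i$, then $C\subseteq X_i$ by minimality.
\begin{definition}
Contract $y$ {\em displaces} contract $x\neq y$ for party $i$ iff there is a conflict
$C\subseteq X_i$ such that $x,y\in C$ and $x\notin f_i(C)$.
\end{definition}

A {\em precedence} is an irreflexive relation $\ds$ such that $z\ds y\ds x$ and
$z\neq x$ imply $z\ds x$. In other words it is a pre-order without its diagonal.
We put $\up x=\{x\}\cup\{y\mid y\ds x\}$.
A {\em pattern} gives a precedence $\ds_i$ on each $X_i$.
The pattern {\em revealed} by a profile is the least one in which $y\ds_i x$
whenever $y$ displaces $x$ for $i$.

\begin{definition} \label{def:ring}
A {\em ring} of length $m$ in a pattern consists of distinct contracts
$x_1,\ldots,x_m$ and parties $i_1,\ldots,i_m$ such that $x_t\ds_{i_t}x_{t+1}$ and
$i_t\neq i_{t+1}$ for every $t$, indices being taken modulo $m$.
It is {\em odd} iff $m$ is odd.
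\end{definition}
In a two-sided market the two sides alternate along a ring, so every ring is even.
A party may occur several times in a ring. This must be allowed, because one party
can be the direct sum of several.
For roommates it is enough to exclude rings through distinct agents, so the results
of~\cite{Tan,Chung} are not special cases of ours.

\begin{example} \label{ex:walk}
There are four contracts $p,q,u,v$.
Party $1$ signs $p,v,q$ and keeps only the first available one in this order.
Party $2$ signs all four, rejects $p$ when $q$ is present and rejects $u$ when $v$
is present. Party $3$ signs $u,v$ and rejects $v$ when $u$ is present.
The only rings are $p,q$ and $u,v$. Nevertheless
\[
p\ds_1 v\ds_2 u\ds_3 v\ds_1 q\ds_2 p
\]
is a closed walk of length five in which the party changes at every step.
\end{example}

\section{An algorithm for the agreement problem} \label{sec:algorithm}
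\subsection{Systems of clauses} \label{sec:systems}
We cut each contract into one {\em clause} per signatory.
The algorithm sometimes ties two contracts together, so it needs the following
slightly more general setting.

\begin{definition}
A {\em system} consists of a finite set $E$ of clauses, a partition of $E$ into
{\em bundles}, a precedence $\ds$ on $E$, and a coherent function $f$ on $E$ that is
{\em local}: $e\in w(A)$ iff $e\in w(A\cap\up e)$.
A {\em solution} is a union $S$ of bundles such that, for every bundle $x$,
one has $x\subseteq S$ iff $x\subseteq w(S)$.
\end{definition}
The {\em subsystem} on $E'\subseteq E$ is obtained by restricting the partition,
$\ds$ and $f$.

A {\em link} is a pair $(h,e)$ with $h\ds e$. Its {\em tail} is $h$ and its
{\em head} is $e$.
A {\em walk} is a sequence of links in which each head and the following tail are
distinct clauses of one bundle. It is {\em closed} iff this also holds for the last
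head and the first tail. Its length is its number of links.
A {\em ring} of the system is a closed walk that visits no bundle twice.

Two graphs are attached to a system.
\begin{itemize}
\item The digraph $D$ has the bundles as vertices. Each link is an arc from the bundle
of its tail to the bundle of its head. Loops and parallel arcs may occur.
\item Call {\em groups} the connected components of $E$ under the links, directions
being ignored. The undirected bipartite multigraph $G$ has the bundles and the groups
as vertices. Each clause is an edge between its bundle and its group.
\end{itemize}
Two clauses are {\em in series} iff they lie on the same cycles of $G$, and on at
least one. This partitions the edges that are not bridges into {\em series classes}.
If $G$ is connected and $e\neq g$ are in series, then $G-\{e,g\}$ has two components
and both $e$ and $g$ join them.
We call $\{e,g\}$ a {\em proper cut} iff each of these components contains a cycle.

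Given a profile and any pattern, define the {\em truncated} choice functions by
\[
f_i^{\ds}(A)=\{x\in A\mid x\in w_i(A\cap\up_i x)\}.
\]
They are local, and Lemma~\ref{le:derived} shows that they are coherent.
The {\em associated system} has a clause $(x,i)$ for each $x\in X_i$ and a bundle
for each contract. Its links are $(y,i)\ds(x,i)$ for $y\ds_i x$, and its choice
function is the direct sum of the $f_i^{\ds}$.
Its solutions are the stable agreements of the truncated profile, and its rings are
those of Definition~\ref{def:ring}.

\subsection{The algorithm} \label{sec:algo}
The algorithm maintains a pattern, initially empty, and repeats the following round.
\begin{enumerate}
\item If the pattern has an odd ring, return one (Lemma~\ref{le:test}).
\item Compute a solution $S$ of the associated system by the procedure {\sc Solve}.
If $S$ is an agreement for the true profile, return $S$.
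\item Otherwise shrink $S$ to a conflict, read from it a displacement that is not yet
in the pattern, and enlarge the pattern to the least one containing this displacement too.
\end{enumerate}
The procedure {\sc Solve} takes a system without odd rings.
If $E$ is empty it returns $\emptyset$. Otherwise it applies the first applicable
step among the following.
\begin{description}
\item[(a)] If $D$ is not strongly connected, solve an upstream part and then the
rest (Lemma~\ref{le:source}).
\item[(b)] If $G$ has a proper cut, solve at most nine variants of the smaller side
and then one variant of the larger side (Lemma~\ref{le:cut}).
\item[(c)] Run a monotone process of offers and rejections (Lemma~\ref{le:offers}).
It shows that $E$ is a solution, or else it finds bundles that can be discarded
(Lemma~\ref{le:discard}). In the second case solve what remains.
\end{description}

\section{Properties of the algorithm} \label{sec:properties}
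Section~\ref{sec:first} collects elementary facts.
Section~\ref{sec:parity} is purely combinatorial and contains the parity argument.
Sections~\ref{sec:process} and~\ref{sec:splitting} justify the three steps of
{\sc Solve}, and Section~\ref{sec:final} assembles the proof.
In all time bounds an evaluation of a choice function counts as one step.

\subsection{Properties of coherent choice functions} \label{sec:first}
The first lemma is well known.
\begin{lemma} \label{le:w}
If $f$ is coherent, then
\begin{enumerate}
\item $f(A)=A\cap w(A)$, and $A\subseteq B$ implies $w(B)\subseteq w(A)$,
\item if $g\notin w(A)$ then $w(A+g)=w(A)=w(A-g)$,
\item $w(f(A))=w(A)$, and $B\cap w(A)\subseteq A$ implies $w(A\cup B)=w(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Contraction and Substitutes.
For item 2 we may assume $g\notin A$. Let $e\in w(A)$, so that $e\neq g$.
By Substitutes $g\notin f(A+e+g)$, and IRC gives $e\in f(A+e)\subseteq f(A+e+g)$.
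Hence $w(A)\subseteq w(A+g)$, and item 1 gives equality.
Item 3 follows by removing or adding one element at a time.
\end{proof}

\begin{lemma} \label{le:derived}
Let $f$ be coherent. For any $S\subseteq E$ and any precedence $\ds$, the functions
$A\mapsto A\cap w(A\cup S)$ on $E-S$ and
$A\mapsto\{e\in A\mid e\in w(A\cap\up e)\}$ on $E$ are coherent.
\end{lemma}
\begin{proof}
Contraction is clear and Substitutes follows from item 1 of Lemma~\ref{le:w}.
Item 2 gives IRC for the first function.
For the second, let $g\in A$ with $g\notin w(A\cap\up g)$ and let $e\in A-g$.
If $g\notin\up e$, the removal of $g$ does not change $A\cap\up e$.
If $g\in\up e$, then $\up g\subseteq\up e$ and so $g\notin w(A\cap\up e)$.
By item 2 the removal of $g$ does not change $w(A\cap\up e)$.
\end{proof}

\subsection{The parity of rings} \label{sec:parity}
A {\em circulation} is a multiset $c$ of links that enters each bundle as often as it
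leaves it. Let $c^+(e)$ and $c^-(e)$ count its links with tail $e$ and with head $e$,
respectively. Put
\[
\phi_c=c^+-c^-,\qquad \|\phi\|=\sum_{e\in E}\max(\phi(e),0).
\]
The number of links of $c$ is
\begin{equation} \label{eq:length}
|c|=\|\phi_c\|+\sum_{e\in E}\min(c^+(e),c^-(e)).
\end{equation}
A closed walk is a circulation.
For a ring $r$ the entries of $\phi_r$ are $0$ or $\pm1$ and $\|\phi_r\|=|r|$.

\begin{lemma} \label{le:decompose}
For every circulation $c$ one can find, in time polynomial in $|c|$ and $|E|$, rings
$r_1,\ldots,r_s$ with $\phi_c=\sum_j\phi_{r_j}$ and $\|\phi_c\|=\sum_j|r_j|$.
\end{lemma}
\begin{proof}
While $c$ contains two links $(g,e)$ and $(e,h)$, replace them by the link $(g,h)$,
or by nothing if $g=h$. The result is a smaller circulation with the same vector.
At the end no clause is both a head and a tail, so $\|\phi_c\|$ links remain.
Decompose them into simple directed cycles of $D$.
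Since heads and tails are distinct, each of these cycles is a ring.
\end{proof}

Let $P$ be the set of tails, and $Q$ the set of heads, of links that belong to rings.
By Lemma~\ref{le:decompose}, for every circulation $c$,
\begin{equation} \label{eq:PQ}
\phi_c(e)>0\ \Rightarrow\ e\in P,\qquad \phi_c(e)<0\ \Rightarrow\ e\in Q.
\end{equation}
Thus $e\in P$ iff some directed cycle of $D$ has a link with tail $e$ and no link with
head $e$, and symmetrically for $Q$.
Both sets can therefore be computed in polynomial time.

Let $Z$ be the space of real vectors on $E$ that sum to zero on each bundle and on
each group. It is the cycle space of $G$, the edges being oriented from bundles to groups.
Each cycle of $G$ is the support of a vector of $Z$, and the bridges are the
coordinates that vanish on $Z$.
If $e$ and $g$ are in series, conservation across the cut gives $\phi(g)=\pm\phi(e)$
for all $\phi\in Z$, with a fixed sign.
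Conversely, two non-zero coordinates that are proportional on $Z$ belong to the same
cycles, and so are in series.

\begin{lemma} \label{le:span}
If $D$ is strongly connected, the vectors $\phi_r$ of the rings span $Z$.
\end{lemma}
\begin{proof}
They clearly lie in $Z$. Let $\phi\in Z$.
A group is connected by links and $\phi$ sums to zero on it, so
$\phi=\sum_{h\ds e}\lambda_{he}({\bf 1}_h-{\bf 1}_e)$ for some real $\lambda$.
Since $\phi$ sums to zero on each bundle, $\lambda$ is conserved at each vertex of $D$.
In a strongly connected digraph such a $\lambda$ is a linear combination of directed
cycles. Apply Lemma~\ref{le:decompose} to each of them.
\end{proof}

The next lemma is the heart of the proof.
Without odd rings the piecewise linear function $\|\cdot\|$ takes only even values on
circulations, so its slope can change only by even amounts.

\begin{lemma} \label{le:even}
If $D$ is strongly connected and there is no odd ring, the series class of every
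$e\in P\cap Q$ has an even number of elements.
\end{lemma}
\begin{proof}
Consider the vectors $\psi=\sum_r\lambda_r\phi_r$, the sum being over all rings.
Some ring has $\phi_r(e)=1$ and some ring has $\phi_r(e)=-1$.
So $e$ is not a bridge, and the hyperplane $\{\lambda\mid\psi(e)=0\}$ meets the open
positive orthant.
Let $g$ be neither a bridge nor in series with $e$.
By Lemma~\ref{le:span} the linear form $\lambda\mapsto\psi(g)$ does not vanish
identically on that hyperplane.
We can thus choose positive rational $\lambda_r$, and after scaling positive integers,
such that $\psi(e)=0$ and $\psi(g)\neq0$ for all such $g$.

Let $\rho$ be the vector of a ring with $\rho(e)=1$.
The vectors $\psi$, $\psi+\rho$ and $\psi-\rho$ are vectors of circulations.
By Lemma~\ref{le:decompose} the number
\[
\|\psi+\rho\|+\|\psi-\rho\|-2\|\psi\|
\]
is even.
A clause $g$ with $\psi(g)\neq0$ contributes $0$ to it, because
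$|\psi(g)|\geq1\geq|\rho(g)|$.
A bridge contributes $0$.
A clause in series with $e$ has $\psi(g)=0$ and $\rho(g)=\pm1$, and contributes $1$.
\end{proof}

\begin{lemma} \label{le:test}
In polynomial time one can find an odd ring of a system or certify that there is none.
\end{lemma}
\begin{proof}
We first decide whether there is one.
Every ring lies in a strong component of $D$, so we may assume that $D$ is strongly
connected. The set $P\cap Q$ is a union of series classes.
If one of them is odd, there is an odd ring by Lemma~\ref{le:even}.

Suppose they are all even. In each such class $C$ fix a clause $e$, and let $C'$ be the
set of those $g\in C$ for which $\phi(g)=\phi(e)$ on $Z$.
For $\phi=\phi_c$ the contribution of $C$ to $\|\phi\|$ is
\[
|C'|\max(\phi(e),0)+|C-C'|\max(-\phi(e),0)\ \equiv\ \sum_{g\in C'}\phi(g)\pmod 2 .
\]
By~(\ref{eq:PQ}) a clause $g\notin Q$ contributes $\phi(g)$ and a clause of $Q-P$
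contributes $0$. Let $F$ be the union of $E-Q$ and the sets $C'$.
Then $\|\phi_c\|$ has the parity of the number of links of $c$ with exactly one end in $F$.
By Lemma~\ref{le:decompose} there is an odd ring iff $D$ has a closed directed route
with an odd number of such links.
This is a reachability question on pairs (bundle, parity).

To find an odd ring, delete clauses one at a time as long as an odd ring remains.
In the final subsystem every bundle has exactly two clauses $e,\bar e$.
Find a closed walk $c$ of odd length, by a search on pairs (clause, parity).
It satisfies $c^+(e)=c^-(\bar e)$ and $c^-(e)=c^+(\bar e)$, so the sum
in~(\ref{eq:length}) is even and $\|\phi_c\|$ is odd.
Lemma~\ref{le:decompose} now yields an odd ring.
\end{proof}

\begin{lemma} \label{le:balanced}
Assume that there is no odd ring, $D$ is strongly connected and $G$ has no proper cut.
Then every closed walk whose tails are in $P$ and whose heads are in $Q$ has even length.
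\end{lemma}
\begin{proof}
Let $c$ be such a walk. By Lemma~\ref{le:decompose}, $\|\phi_c\|$ is even.
The non-zero terms of the sum in~(\ref{eq:length}) come from clauses of $P\cap Q$.
By Lemma~\ref{le:even} it is enough to show that $\min(c^+,c^-)$ is constant on each
series class.

The walk traces a closed route in $G$ that never uses the same edge twice in succession.
This route crosses $e$ exactly $c^+(e)$ times in one direction and $c^-(e)$ times in
the other.
Let $e\neq g$ be in series. One component of $G-\{e,g\}$ is a tree.
Whenever the route enters this tree by one of $e,g$, it leaves by the other, since it
cannot turn back.
So the numbers $c^+(g),c^-(g)$ are the numbers $c^+(e),c^-(e)$ in some order.
\end{proof}

\subsection{Properties of the iterative process} \label{sec:process}
It would be natural to offer a clause to $f$ when the rest of its bundle is approved,
and to approve a clause when $f$ wants it given the offers.
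Example~\ref{ex:walk} shows that these rules can have negative feedback.
We therefore always offer the clauses outside $P$ and always approve those outside $Q$.
Write $[e]$ for the bundle of $e$.
The sets $O$ of offered and $U$ of approved clauses are to satisfy
\begin{equation} \label{eq:OU}
\begin{split}
e\in O&\iff e\notin P\ \mbox{ or }\ [e]-e\subseteq U,\\
e\in U&\iff e\notin Q\ \mbox{ or }\ e\in w(O).
\end{split}
\end{equation}

\begin{lemma} \label{le:offers}
Under the assumptions of Lemma~\ref{le:balanced}, sets $O,U$ satisfying~(\ref{eq:OU})
exist and can be found in polynomial time.
\end{lemma}
\begin{proof}
We use the standard argument for Boolean networks without negative
cycles, see~\cite{Richardson,Aracena}.
The unknowns are the truth values $o_e$ of $e\in O$, for $e\in P$, and $u_e$ of $e\in U$,
for $e\in Q$.
The variable $o_e$ is a non-decreasing function of the $u_g$ with $g\in[e]-e$.
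By locality $u_e$ is a non-increasing function of the $o_h$ with $h\ds e$.
The dependencies of the second kind along any cycle of dependencies form a closed walk
with tails in $P$ and heads in $Q$. Their number is even by Lemma~\ref{le:balanced}.

Treat the strong components of the dependency digraph in topological order, the values
in earlier components being fixed.
In a component choose a root, and negate the variables that are reached from it through
an odd number of dependencies of the second kind. This is well defined, and it makes all
dependencies inside the component non-decreasing.
Iteration from the all-zero vector is then increasing, and reaches a fixpoint in at most
$2|E|$ steps.
\end{proof}

The set $f(O)$ need not be a solution, since it may contain only a part of a bundle.
It still allows us to reject some bundles for good.
This step is in the spirit of Irving's elimination of rotations~\cite{Irving}.

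\begin{lemma} \label{le:discard}
Let $O,U$ satisfy~(\ref{eq:OU}). If $w(O)=E$, then $E$ is a solution.
Otherwise one can find in polynomial time a non-empty union $W$ of bundles such that
every solution of the subsystem on $E-W$ is a solution of the whole system.
\end{lemma}
\begin{proof}
Let $V=E-w(O)$. If $V$ is empty then $U=O=E$, and $w(E)=E$.
Assume it is not, and call a bundle {\em vetoed} iff it meets $V$.

Define an auxiliary digraph on $E$. It has an arc $g\rightarrow g'$ {\em through} $h$
whenever
\[
h\ds g,\qquad h\notin V,\qquad g'\in[h]-h,\qquad
\mbox{and $g'\in V$ if $[h]$ is vetoed.}
\]
The arc is {\em bad} iff $h\in O$ and $[h]$ is vetoed.

No bad arc lies on a directed cycle.
Indeed, the links $(h,g)$ of the arcs of a cycle form a circulation $c$.
Its tails are outside $V$, and those of its heads that lie in vetoed bundles are in $V$.
Suppose the cycle has a bad arc $g\rightarrow g'$ through $h$.
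Then $g'$ is a head of $c$ and not a tail, while $h$ is a tail and not a head.
By~(\ref{eq:PQ}), $g'\in Q$ and $h\in P$.
Since $g'\in V$, the equations~(\ref{eq:OU}) give $g'\notin U$ and then $h\notin O$,
a contradiction.

Every bad arc ends in $V$. If a bad arc could be reached from every clause of $V$,
some bad arc would lie on a cycle.
So there is $g_0\in V$ from which no bad arc can be reached.
Let $Y$ be the set of clauses reachable from $g_0$, including $g_0$, and put
\[
W=\bigcup_{g\in Y\cap V}[g],\qquad
T=\{h\in O-V\mid h\ds g\mbox{ for some }g\in Y\}.
\]
If $h\in T$ then $[h]$ is not vetoed, as otherwise a bad arc would start in $Y$.
Hence $[h]$ is disjoint from $V$ and from $W$, and $[h]-h\subseteq Y$.

We claim that $e\in w(E-W)$ for all $h\in T$ and $e\in[h]-h$.
Let $h'\ds e$ with $h'\notin O\cup V$.
By~(\ref{eq:OU}) some $g'\in[h']-h'$ is outside $U$, and therefore in $V$.
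Then $e\rightarrow g'$ is an arc, so $g'\in Y\cap V$ and $h'\in W$.
This shows $(E-W)\cap\up e\subseteq(O\cup V)+e$.
By Lemma~\ref{le:w}, $e\in w(O)=w(O\cup V)$, and the claim follows by locality.

Now let $S$ be a solution of the subsystem on $E-W$.
For $h\in T$ the claim gives $[h]-h\subseteq w(S)$, so $h\in w(S)$ implies $h\in S$.
By Lemma~\ref{le:w}, $w(S)=w(S\cup T)\subseteq w(T)$.
Let $g\in Y\cap V$. Since $O-V=f(O)$ we have $g\notin w(O)=w(O-V)$.
Also $(O-V)\cap\up g\subseteq T$, so $g\notin w(T)$ by locality, and $g\notin w(S)$.
Thus no bundle of $W$ is contained in $w(S)$, and $S$ is a solution of the whole system.
\end{proof}

\subsection{Splitting a system} \label{sec:splitting}
Let $\mu$ be the dimension of the cycle space of $G$.
The {\em size} of a system is $\sigma=|E|+4\mu\leq5|E|$.
Passing to a subsystem deletes edges of $G$ and may split groups.
Neither operation increases $\mu$, so a proper subsystem has a smaller size.

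\begin{lemma} \label{le:source}
Assume that there is no odd ring and $D$ is not strongly connected.
A solution can be obtained by solving two non-empty systems without odd rings whose
sizes add up to at most $\sigma$.
\end{lemma}
\begin{proof}
Choose a non-empty proper union $K$ of bundles that no link enters from outside.
Let $S$ solve the subsystem on $K$.
Let $S'$ solve the system on $E-K$ that has the restricted bundles and precedence and
the choice function $A\mapsto A\cap w(A\cup S)$.
This function is local, and coherent by Lemma~\ref{le:derived}.
By locality $w(S\cup S')\cap K=w(S)\cap K$, so $S\cup S'$ is a solution.
Rings of the two systems are rings of the original one.
The bound on the sizes holds because edge-disjoint subgraphs have independent cycle spaces.
\end{proof}

Decompositions of undirected bipartite graphs in which all cycle lengths are divisible
by four are due to Yannakakis~\cite{Yannakakis} and Conforti and Rao~\cite{CR}.
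They suggested the use of small cuts here.
The next lemma shows that one side of a proper cut can be replaced by a device of
bounded size without creating an odd ring.

\begin{lemma} \label{le:cut}
Assume that there is no odd ring, and that $G$ is connected and has a proper cut.
There are integers $14\leq\sigma_1\leq\sigma_2$ with $\sigma_1+\sigma_2=\sigma+12$
such that a solution can be obtained, with polynomial additional work, by solving at
most nine systems of size at most $\sigma_1$ and one of size at most $\sigma_2$,
all without odd rings.
\end{lemma}
\begin{proof}
Let $\{e,g\}$ be the cut. Let $G_1,G_2$ be the two components, and
$\mu_1,\mu_2\geq1$ the dimensions of their cycle spaces, so that $\mu=\mu_1+\mu_2+1$.
Let $E^j$ be the set of clauses whose group lies in $G_j$, and call the subsystem on $E^j$
{\em side} $j$. No link joins the two sides, so by locality $f$ is the direct sum of its
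restrictions. The only bundles that meet both sides are $x=[e]$ and $y=[g]$.
We use the same letters for their parts on each side.
Put $\sigma_j=|E^j|+4\mu_j+8$. Then $\sigma_j\geq14$ and $\sigma_1+\sigma_2=\sigma+12$.
Number the sides so that $\sigma_1\leq\sigma_2$.

Suppose first that $x=y$. The cycle space of side $j$ has dimension at most $\mu_j+1$.
Solve side 1. If its solution omits $x$, add to it a solution of side 2 with $x$ deleted.
Otherwise solve side 2. If this solution contains $x$ too, take the union of the two.
If not, add to it a solution of side 1 with $x$ deleted.
In each case we get a solution. From now on $x\neq y$.
The graph of side $j$ is then $G_j$ with at most two pendant edges added.

\medskip\noindent{\em Codes.}
A {\em partial solution} of a side is a union $S$ of its bundles such that
$S\subseteq w(S)$ and every bundle other than $x,y$ that is contained in $w(S)$ is
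contained in $S$.
A {\em code} of $S$ is a word of two letters, the first for $x$ and the second for $y$.
The letter $\cd{I}$ asserts that the bundle is in $S$, the letter $\cd{N}$ that it is
not, and the letter $\cd{R}$ that it is not contained in $w(S)$.
A partial solution may have several codes.
The {\em opposite} of a code is obtained by exchanging $\cd{R}$ and $\cd{N}$.
If partial solutions of the two sides have opposite codes, their union is a solution.

\medskip\noindent{\em Variants.}
A {\em new link} from one bundle to another consists of a new clause $h$ in the first
and a new clause $h'$ in the second, with $h\ds h'$.
The choice function always keeps $h$, and rejects $h'$ iff $h$ is present.
The new clauses do not interact with any other.
We consider nine variants of a side.
We may leave it unchanged, or delete $x$, or $y$, or both.
The variant ``$x$ excludes $y$'' adds a new link from $x$ to $y$.
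The variant ``$x$ enables $y$'' adds a new bundle $z$ and new links from $x$ to $z$ and
from $z$ to $y$. Two more variants exchange the roles of $x$ and $y$.
The last one merges $x$ and $y$ into a single bundle.
Each variant adds at most four clauses and one independent cycle, so on side $j$ it has
size at most $\sigma_j$.

The old clauses of a solution of a variant form a partial solution that has one of the
codes in the middle column below.
\begin{center}
\begin{tabular}{l|l|l}
variant & codes & opposites\\ \hline
unchanged & $\cd{II},\cd{IR},\cd{RI},\cd{RR}$ & $\cd{II},\cd{IN},\cd{NI},\cd{NN}$\\
delete $y$ & $\cd{IN},\cd{RN}$ & $\cd{IR},\cd{NR}$\\
delete $x$ & $\cd{NI},\cd{NR}$ & $\cd{RI},\cd{RN}$\\
delete both & $\cd{NN}$ & $\cd{RR}$\\
$x$ excludes $y$ & $\cd{IN},\cd{RI},\cd{RR}$ & $\cd{IR},\cd{NI},\cd{NN}$\\
$y$ excludes $x$ & $\cd{NI},\cd{IR},\cd{RR}$ & $\cd{RI},\cd{IN},\cd{NN}$\\
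$x$ enables $y$ & $\cd{II},\cd{IR},\cd{RN}$ & $\cd{II},\cd{IN},\cd{NR}$\\
$y$ enables $x$ & $\cd{II},\cd{RI},\cd{NR}$ & $\cd{II},\cd{NI},\cd{RN}$\\
merge & $\cd{II},\cd{RN},\cd{NR}$ & $\cd{II},\cd{NR},\cd{RN}$
\end{tabular}
\end{center}
To check the table, note that a bundle has letter $\cd{I}$ or $\cd{R}$ whenever it is
neither deleted nor merged and its new clause, if any, is wanted.
If $x$ excludes $y$, the new clause of $y$ is wanted iff $x$ is out.
If $x$ enables $y$, then $z$ is in iff $x$ is out, so the new clause of $y$ is wanted iff
$x$ is in.
If a merged bundle is out, one of its two halves has an unwanted clause.

\medskip\noindent{\em Rings of the variants.}
A {\em chain} from $x$ to $y$ in a side is a walk from the bundle $x$ to the bundle $y$
that visits no bundle twice.
The first four variants have no odd ring.
The variant ``$x$ excludes $y$'' has one iff the side has an even chain from $y$ to $x$.
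The variant ``$x$ enables $y$'' has one iff the side has an odd chain from $y$ to $x$.
The merged variant has one iff the side has an odd chain in one of the two directions.

A chain from $x$ to $y$ in side 1 and a chain from $y$ to $x$ in side 2 form a ring of
the original system, so they have the same parity. The same holds with $x$ and $y$
exchanged. Consequently the following variants of side 2 have no odd ring:
\begin{itemize}
\item ``$x$ excludes $y$'', if side 1 has an odd chain from $x$ to $y$,
\item ``$x$ enables $y$'', if side 1 has an even chain from $x$ to $y$,
\item the merged variant, if side 1 has even chains in both directions,
\end{itemize}
and symmetrically in $x$ and $y$.

\medskip\noindent{\em Choosing a variant for side 2.}
Using Lemma~\ref{le:test}, select the variants of side 1 that have no odd ring, and solve
them. Let $\cR$ be the set of all codes of the partial solutions obtained.
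It remains to find a variant of side 2 without odd rings all of whose opposites are in $\cR$.
Any solution of that variant can then be completed on side 1.

The set $\cR$ meets the middle column in each of the first four rows.
If one of the three deletions serves for side 2, we are done.
Assume therefore that $\cd{RR}\notin\cR$, that $\cd{IR},\cd{NR}$ are not both in $\cR$,
and that $\cd{RI},\cd{RN}$ are not both in $\cR$.

Suppose $\cd{II}\in\cR$.
If $\cd{NI}\notin\cR$, then $\cd{NR}\in\cR$ and $\cd{IR}\notin\cR$.
No code of ``$y$ excludes $x$'' is then in $\cR$, so this variant of side 1 has an odd
ring, and side 1 has an even chain from $x$ to $y$.
Likewise, if $\cd{IN}\notin\cR$, then $\cd{RN}\in\cR$ and side 1 has an even chain from
$y$ to $x$.
Take side 2 unchanged if both $\cd{IN}$ and $\cd{NI}$ are in $\cR$.
Take ``$x$ enables $y$'' if only $\cd{IN}$ is, ``$y$ enables $x$'' if only $\cd{NI}$ is,
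and the merged variant if neither is.

Suppose $\cd{II}\notin\cR$. By symmetry we may assume $\cd{IR}\in\cR$.
Then $\cd{NR}\notin\cR$ and $\cd{NI}\in\cR$.
If side 1 has an odd chain from $x$ to $y$, take ``$x$ excludes $y$''.
If it has none, the variant ``$y$ enables $x$'' of side 1 has been solved, which forces
$\cd{RI}\in\cR$. Then $\cd{RN}\notin\cR$ and $\cd{IN}\in\cR$.
No code of the merged variant is in $\cR$, so side 1 has an odd chain, necessarily from
$y$ to $x$. Take ``$y$ excludes $x$''.
\end{proof}

\subsection{Correctness and computational complexity} \label{sec:final}
\begin{lemma} \label{le:solve}
On a system without odd rings, {\sc Solve} returns a solution in time polynomial in $|E|$.
\end{lemma}
\begin{proof}
If $D$ is strongly connected then $G$ is connected.
So one of Lemma~\ref{le:source}, Lemma~\ref{le:cut}, or the pair of
Lemmas~\ref{le:offers} and~\ref{le:discard} applies.
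All recursive calls are on systems of smaller size without odd rings.
Correctness follows by induction.

For $s\geq1$ let $N(s)$ be the largest total number of calls made on an input of size at
most $s+12$. A call makes at most ten further calls, so $N(1)$ is bounded by an absolute
constant. We show $N(s)\leq N(1)s^4$ by induction. Let $\sigma=s+12$ with $s\geq2$.
Step (c) costs at most $1+N(s-1)$ calls.
Steps (a) and (b) cost at most $1+9N(a)+N(b)$ calls for some $1\leq a\leq b$ with $a+b=s$.
For (b) take $a=\sigma_1-12$. For (a), if the smaller of the two sizes is $\tau$, take
$a=\max(1,\tau-12)$. The induction goes through since $(a+b)^4\geq15a^4+b^4$.

Each call does polynomial work of its own.
In every system that occurs, the question whether a clause is wanted is either trivial,
for a new clause, or is one such question about the input function.
\end{proof}

We can now state the main result.
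\begin{theorem} \label{the:main}
Consider any finite market, with any number of parties and of signatories per contract,
and any profile of coherent choice functions.
In time polynomial in $n$, and using the profile only by evaluating the functions $f_i$,
the algorithm of Section~\ref{sec:algo} returns a stable agreement or an odd ring of the
revealed pattern.
In particular, if the revealed pattern has no odd ring, a stable agreement exists and the
algorithm finds one.
\end{theorem}
\begin{proof}
Only displacements are added, so the current pattern is contained in the revealed one.
An odd ring that is returned is therefore a ring of the revealed pattern.

If the current pattern has no odd ring, Lemma~\ref{le:solve} gives a stable agreement $S$
of the truncated profile.
Each $x\notin S$ has a signatory $i$ with $x\notin w_i(S_i\cap\up_i x)$, and hence
$x\notin w_i(S_i)$. So $S$ is a stable set for the true profile.
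If it is an agreement we are done.

Otherwise remove contracts from $S$ one at a time as long as what remains is not an
agreement. Since subsets of agreements are agreements, we reach a conflict $C$.
Take $i$ with $C\subseteq X_i$ and $x\in C-f_i(C)$.
We have $x\in w_i(S_i\cap\up_i x)$ and $x\notin w_i(C)$, so some $y\in C$ is outside
$\up_i x$. This $y$ displaces $x$ for $i$, and the pair is new.
Hence there are at most $n^2$ rounds, each of polynomial length.
\end{proof}

A conflict may be objected to in several ways, and one objection per conflict is enough.
This allows some odd rings of the revealed pattern to be ignored.
\begin{corollary} \label{co:select}
Let a profile of coherent functions and a pattern without odd rings be given.
Assume that for every conflict $C$ there are $i$ and $x\in C$ such that
$C\subseteq\up_i x$ and $x\notin f_i(C)$.
Then a stable agreement exists and can be found in polynomial time.
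\end{corollary}
\begin{proof}
Run one round with the given pattern. As shown above, $S$ is a stable set and contains
no conflict with the stated property. So it contains no conflict.
\end{proof}

Recall that a {\em kernel} of a digraph is an independent set that receives an arc from
every other vertex.
\begin{corollary} \label{co:kernel}
Let a finite digraph be a union of strict partial orders, regarded as colours.
If it has no simple directed cycle of odd length in which consecutive arcs have
different colours, then it has a kernel, and one can be found in polynomial time.
\end{corollary}
\begin{proof}
Let each colour be a party that picks its maximal elements.
The stable agreements are the kernels, and the rings are the reversed cycles of the
kind described.
\end{proof}
With one colour for each arc this is Richardson's theorem.
With two colours it is the finite Sands-Sauer-Woodrow theorem.

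\section{Markets that always have a stable agreement} \label{sec:sharp}
An odd ring does not show that a given profile lacks a stable agreement.
It does show that the pattern alone cannot guarantee one.

The {\em graph of signatures} $\Gamma$ of a market is the bipartite graph that joins each
contract to its signatories. We call a cycle of $\Gamma$ {\em odd} iff it contains an odd
number of contracts.

\begin{theorem} \label{the:sharp}
Let a finite market be given.
\begin{enumerate}
\item A pattern has no odd ring iff every profile of coherent functions whose
displacements belong to that pattern has a stable agreement.
\item $\Gamma$ has no odd cycle iff every profile of coherent functions has a stable
agreement.
\end{enumerate}
Both conditions can be tested in polynomial time.
\end{theorem}
\begin{proof}
In item 1 the {\em only if} part follows from Theorem~\ref{the:main}.
Conversely, take an odd ring $x_1,\ldots,x_m$ with parties $i_1,\ldots,i_m$.
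Let every party reject all contracts outside the ring, let $i_t$ reject $x_{t+1}$ when
$x_t$ is present, and let there be no other rejection.
The pairs $\{x_t,x_{t+1}\}$ assigned to one party are disjoint, so each choice function is
a direct sum of coherent ones. The displacements are the steps of the ring.
A stable agreement would contain $x_{t+1}$ iff it omitted $x_t$, which is impossible for
odd $m$.

For item 2, apply item 1 to the pattern in which $y\ds_i x$ for all distinct
$x,y\in X_i$. An odd cycle of $\Gamma$ is an odd ring of this pattern.
Conversely, an odd ring of length $m$ traces a closed route through $2m$ distinct edges of
$\Gamma$. These edges decompose into cycles, one of which is odd.
The tests are given by Lemma~\ref{le:test}.
\end{proof}

\section{The extremal property} \label{sec:extremal}
A stable agreement $S$ is {\em best} for party $i$ iff $A_i\leq_i S_i$ for every stable
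agreement $A$. It is {\em worst} for $i$ iff $S_i\leq_i A_i$ for every such $A$.
We shall use Theorems~1 and~3 of~\cite{Lehmann} in the following form.
{\em If the parties form two sides, every contract has exactly one signatory on each side,
and all choice functions are coherent, then for each side there is a stable agreement that
is best for all its members and worst for all members of the other side.}

\begin{example}
Three parties all sign two contracts $x,y$.
Party $1$ rejects $y$ when $x$ is present, party $2$ rejects $x$ when $y$ is present, and
party $3$ accepts everything. There is no odd cycle.
The stable agreements are $\{x\}$ and $\{y\}$, and $\leq_3$ does not compare them.
\end{example}

The {\em skeleton} of $\Gamma$ is what remains when vertices of degree at most one are
deleted repeatedly. It consists of the cycles and of the paths that join them.

\begin{theorem} \label{the:extremal}
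For a finite market the following are equivalent.
\begin{enumerate}
\item For every profile of coherent functions, each party has a best stable agreement.
\item $\Gamma$ has no odd cycle, and every contract that lies on a cycle has degree two in
the skeleton.
\end{enumerate}
In this case each party also has a worst stable agreement.
\end{theorem}
\begin{proof}
Assume 1. By Theorem~\ref{the:sharp} there is no odd cycle.
Suppose a contract $x$ on a cycle $C$ has a third edge in the skeleton.
Leave $x$ by this edge and move in the skeleton, without turning back, until $C$ or an
already visited vertex is met. Let $\Gamma'$ be the union of $C$ and this route.
If the route ends at a vertex $y\neq x$ of $C$, there are three internally disjoint paths
from $x$ to $y$, any two of which have total length divisible by four.
All three then have even length, so $y$ is a contract.
In every case the parties on $C$ have degree two in $\Gamma'$.

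Let $i$ be a party on $C$. The graph $\Gamma'-i$ is connected and has a single cycle.
Orient this cycle cyclically and all other edges of $\Gamma'-i$ away from it, so that each
vertex has one incoming edge.
Let every party reject the contracts outside $\Gamma'$.
Let each party of $\Gamma'-i$ reject its outgoing contracts when its incoming contract is
present, and let there be no other rejection. This profile is coherent.
A set of contracts of $\Gamma'$ is a stable agreement iff it contains each contract exactly
when it omits the contract two edges upstream.
The cycle is not odd, so there are exactly two stable agreements, and they are
complementary in $\Gamma'$.
Membership alternates along the path $C-i$, which has an even number of contracts.
So each of the two agreements contains one of the two neighbours of $i$ on $C$.
On these sets $\leq_i$ is inclusion, and neither is best for $i$. This contradicts 1.

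Assume 2. We first note that a market whose graph is a forest has at most one stable
agreement. Let $S,S'$ be stable agreements and $x\in S-S'$.
Some signatory $j$ has $x\notin w_j(S'_j)$, while $x\in w_j(S_j)$.
By item 3 of Lemma~\ref{le:w} there is $y\in S'_j-S_j$ with $y\in w_j(S_j)$.
Repeat the argument for $y$, with $S$ and $S'$ exchanged. The next party differs from $j$.
Continuing, we get an infinite route that never turns back, which a forest does not have.

Fix a profile and a party $i$. Let $B$ be the component of $i$ in the graph obtained from
$\Gamma$ by deleting all bridges.
Each contract of $B$ lies on a cycle, and so has exactly two signatories in $B$.
As there is no odd cycle, the parties of $B$ form two sides and each contract of $B$ has
one of these signatories on each side.

Each bridge leaving $B$ leads to a {\em branch} of $\Gamma$. We say that the branch is
{\em at} $x$, where $x$ is the contract of the bridge.
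The parties of the branch and the contracts they sign form a market, which shares at most
$x$ with the other parties.
Say that the branch {\em can accept} iff this market has a stable agreement containing $x$,
and that it {\em can refuse} iff it has one omitting $x$.
A branch without parties is regarded as one that can only accept.
By Theorem~\ref{the:sharp} each branch can accept or refuse, and its market also has a
stable agreement when $x$ is deleted.

Let $X_B$ be the set of contracts with a signatory in $B$.
By restricting stable agreements to the branches, and conversely by uniting stable
agreements of the branches, we see that $A\subseteq X_B$ is the trace on $X_B$ of a stable
agreement iff
\begin{itemize}
\item $f_j(A_j)=A_j$ for every party $j$ of $B$,
\item for $x\in A$, every branch at $x$ can accept, and
\item for $x\in X_B-A$, some signatory $j$ in $B$ has $x\notin w_j(A_j)$ or some branch at
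$x$ can refuse.
\end{itemize}
The following changes therefore preserve the set of traces.
Delete each branch that can only accept, keeping its contract $x$.
Delete each branch that can only refuse, together with $x$.
Consider now a branch at $x$ that can do both. It contains a cycle, by the remark on forests.
So $x$ is not in $B$, since otherwise the bridge would be a third edge of the skeleton at
$x$. Hence $x$ has a single signatory $j$ in $B$.
Replace the branch by two parties $p,q$ and two contracts $u,v$ signed by both, and let $p$
also sign $x$.
Party $p$ rejects $v$ and $x$ when $u$ is present, and $q$ rejects $u$ when $v$ is present.
The new branch has the stable agreements $\{u\}$ and $\{v,x\}$, so it can accept and refuse.
Put $q$ on the side of $j$ and $p$ on the other side.
Finally, give each contract that has only one signatory a second one, on the other side,
that accepts everything.

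The resulting market is two-sided and has the same traces on $X_B\supseteq X_i$.
The theorem quoted from~\cite{Lehmann} provides a best and a worst one for $i$.
\end{proof}

\section{Open problems and future work} \label{sec:open}
\begin{enumerate}
\item A step of a ring may consist of several displacements for the same party, and
Lemma~\ref{le:decompose} depends on this. Does a stable agreement exist if one excludes
only the odd rings in which every step is a single displacement?
\item The polynomial in Theorem~\ref{the:main} has a high degree. Is a number of evaluations
linear in $n$ enough, as it is for two parties?
\item When all parties have unit demand and rank their contracts linearly, some odd cycles of
$\Gamma$ are harmless~\cite{AF,BCS}. Which odd rings can be allowed when only some of the
parties are of this kind?
\end{enumerate}

\section{Conclusion} \label{sec:conclusion}
For finitely many contracts and coherent choice functions, the existence of a stable
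agreement uses the two sides of a market only to make every ring even.
Under this parity condition any number of parties can reach a stable agreement in polynomial
time, and no weaker condition on the pattern of displacements guarantees one.
A best stable agreement for every party is guaranteed only in markets that are two-sided
around their cycles, in the sense of Theorem~\ref{the:extremal}.

\end{document}
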